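\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{A Sharp Threshold for the Cholesky Safeguard of the Subspace Minimization Barzilai-Borwein Method for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace minimization Barzilai-Borwein method of Chen, Tang and Yang builds a $2\times2$ model from an aggregated secant equation and overwrites its small Cholesky pivots. We determine how far this safeguard can be weakened. First, we construct a convex $C^\infty$ problem with two variables and two objectives on which all positive definite secant models fail. With a steepest descent first step, unit or Barzilai-Borwein scalings and exact line search, they converge to a noncritical point from an open set of starting points. Second, we let the threshold for the second pivot be a nonincreasing sequence $\{\varepsilon_k\}$. For Lipschitz gradients, compact level sets and Wolfe steps with Armijo parameter at most $1/2$, a Pareto critical accumulation point is guaranteed if and only if $\sum_k\varepsilon_k=\infty$. Under an error bound, the merit function decays as $\exp(-\Theta(\sum_{l<k}\varepsilon_l))$ in the worst case. The lower bound holds on strictly convex biobjective problems in the plane. Finally, we show that changing one diagonal entry of the model makes the safeguard unnecessary for convex problems with Lipschitz gradients and compact level sets.

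\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Subspace method $\cdot$ Modified Cholesky factorization $\cdot$ Counterexample $\cdot$ Lower bound

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C30
\end{abstract}

\section{Introduction}
We consider the multiobjective optimization problem
\begin{equation}
\min_{x\in\R^n}F(x),\tag{MOP}\label{MOP}
\end{equation}
with continuously differentiable objectives $F_1,\dots,F_m$. Descent methods for \eqref{MOP} improve all objectives at each step. Examples are steepest descent \cite{FS2000}, nonlinear conjugate gradient methods \cite{LP2018} and Barzilai-Borwein descent \cite{CTY2023}.

Chen, Tang and Yang \cite{CTY2024} brought the subspace approach of Yuan and Stoer \cite{YS1995} to this setting. Their method, SMBBMO, minimizes a model over the span of the Barzilai-Borwein direction $v$ and the last step $s$. The model matrix is
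\[
H=\begin{pmatrix}\rho_1&\dual{v,y}\\ \dual{v,y}&\rho_2\end{pmatrix},
\]
where $y$ aggregates the gradient differences of the objectives with the previous multipliers. The secant equation gives $\rho_2=\dual{s,y}$, so only $\rho_1$ is free. Classical rules for $\rho_1$ are those of Yuan and Stoer and of Dai and Kou \cite{DK2016}. Their convergence for nonconvex problems is left unsettled in \cite{CTY2024}. Instead, following Lapucci et al.\ \cite{LLL2024}, SMBBMO overwrites Cholesky pivots that fail a test with a threshold $c_1$. The linear convergence factor given in \cite{CTY2024} is $1-r$, with $r$ proportional to $c_1$.

Overwriting the second pivot discards the secant equation precisely when the model is nearly singular. For a method aimed at ill-conditioned problems, one would like the threshold to be very small, or absent when the objectives are convex. This paper settles how much is possible.

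\par$\bullet$ \textit{Choice of $\rho_1$}: No rule for $\rho_1$ can replace the safeguard, even for convex $C^\infty$ problems with $n=m=2$. We give one such problem on which all positive definite secant models, used with a steepest descent first step, unit or Barzilai-Borwein scalings and exact line search, converge to a noncritical point. This happens from an open set of starting points (Theorem \ref{t:smooth}).

\par$\bullet$ \textit{Size of the threshold}: Let the second pivot be tested against a nonincreasing sequence $\{\varepsilon_k\}$, and let the Armijo parameter be at most $1/2$. For Lipschitz gradients and compact level sets, a critical accumulation point is guaranteed for all Wolfe steps exactly when $\sum_k\varepsilon_k=\infty$. Under an error bound we prove upper and lower bounds of the form $\exp(-\mathrm{const}\sum_{l<k}\varepsilon_l)$ (Theorems \ref{t:upper} and \ref{t:lower}). In particular, the linear dependence of $r$ on $c_1$ cannot be improved, even for strictly convex problems with $n=m=2$.

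\par$\bullet$ \textit{Choice of $\rho_2$}: SMBBMO has a second formula for $\rho_2$, reserved for the case $\dual{s,y}\le0$. If it is used at every iteration, the classical rules for $\rho_1$ need no threshold on convex problems with Lipschitz gradients and compact level sets (Theorem \ref{t:repair}). The two formulas agree when $m=1$, so the failure of these rules on convex problems requires several objectives.

Both examples use the same mechanism. One objective carries the whole multiplier and is almost flat along the step. The other objective stops the line search, but its curvature does not enter $y$. At the next iteration the two exchange roles.

For one objective, nonconvex counterexamples to conjugate gradient and BFGS methods were given by Powell \cite{P1984}, Dai \cite{D2002} and Mascarenhas \cite{M2004}. Diao \cite{D2026} treats arbitrary strong Wolfe constants and a whole class of methods defined by conjugacy, and Liu et al.\ \cite{LWW2026} study the nonconvergence of DFP. From this literature we take the plan of fixing the iterates before the objective. We also use the fact, going back to Dixon \cite{D1972}, that exact line search makes different secant models produce the same iterates.

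For several objectives, the closest result known to us is due to Lucambio P\'erez and Prudente \cite{LP2026}. They give smooth biobjective examples on which the Fletcher--Reeves and Dai--Yuan methods fail under the standard Wolfe conditions, and they recover convergence with stricter line searches. Our examples are convex and use exact line search, so a stricter curvature condition does not help. He and Liu \cite{HL2026} prove global convergence of a different subspace method under the strong Wolfe conditions, using switching rules with fixed thresholds.

Section \ref{s2} fixes the notation and recalls SMBBMO. Section \ref{s3} contains the two constructions. Section \ref{s4} proves the matching bounds and analyzes the modified model. Section \ref{s5} lists some open points.

\section{Preliminaries}\label{s2}
We write $[m]=\{1,\dots,m\}$, denote the unit simplex by $\Delta_m$ and its vertices by $e_i$, and put $\nm{x}_B^2=\dual{x,Bx}$. For $\alpha\in\R^m_{++}$, let
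\[
\D_\alpha(x,d):=\max_{i\in[m]}\frac{\dual{\nabla F_i(x),d}}{\alpha_i}.
\]
Progress is measured by
\[
\omega(x):=\min_{\lambda\in\Delta_m}\Big\lVert\sum_{i\in[m]}\lambda_i\nabla F_i(x)\Big\rVert,\qquad
u_0(x):=\sup_{z\in\R^n}\min_{i\in[m]}\{F_i(x)-F_i(z)\}.
\]
The function $\omega$ is continuous and vanishes exactly at Pareto critical points. The merit function $u_0$ is nonnegative and vanishes exactly at weakly Pareto solutions \cite{TFY2023}. We use the same hypotheses as \cite{CTY2024}.

\begin{assumption}\label{a1}
For every $x^0$, the set $\{x:F_i(x)\le F_i(x^0),\ i\in[m]\}$ is compact.
\end{assumption}
\begin{assumption}\label{a2}
Every $\nabla F_i$ is $L$-Lipschitz on $\R^n$.
\end{assumption}
\begin{definition}
$F$ satisfies the \emph{error bound} with constant $\kappa$ if $u_0\le\kappa\,\omega^2$ on $\R^n$.
\end{definition}

We now recall SMBBMO. Let $s_{k}=x^{k+1}-x^{k}$ and $y_i^{k}=\nabla F_i(x^{k+1})-\nabla F_i(x^{k})$. The method uses two scaling vectors $\alpha^k,\bar\alpha^k\in[\alpha_{\min},\alpha_{\max}]^m$, specified below. The Barzilai-Borwein direction is
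\begin{equation}\label{vk}
v_k:=\arg\min_{v\in\R^n}\ \D_{\alpha^k}(x^k,v)+\tfrac12\nm{v}^2 .
\end{equation}
By duality, $-v_k$ is the shortest vector in the convex hull of the $\nabla F_i(x^k)/\alpha_i^k$. Hence, with $\omega_k:=\omega(x^k)$,
\begin{equation}\label{vprop}
\dual{\nabla F_i(x^k),v_k}\le-\alpha_i^k\nm{v_k}^2,\qquad
\frac{\omega_k}{\max_i\alpha_i^k}\le\nm{v_k}\le\frac{\omega_k}{\min_i\alpha_i^k}.
\end{equation}
In particular, it is immaterial whether the error bound is stated with $\omega$ or with the Barzilai-Borwein direction.

For $k\ge1$, let $\bar\lambda^{k-1}\in\Delta_m$ be the multiplier of the previous subproblem. Put $\Phi_k=\sum_i\bar\lambda_i^{k-1}F_i/\bar\alpha_i^{k-1}$ and
\[
y^{k-1}=\nabla\Phi_k(x^k)-\nabla\Phi_k(x^{k-1}),\qquad y_v^{k-1}=\nabla\Phi_k(x^k)-\nabla\Phi_k(x^k-v_k).
\]
The model matrix is
\begin{equation}\label{H}
H^k=\begin{pmatrix}\rho_1^k&\dual{v_k,y^{k-1}}\\ \dual{v_k,y^{k-1}}&\rho_2^k\end{pmatrix}.
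\end{equation}
Here $\rho_1^k=\dual{v_k,y_v^{k-1}}$ if this number is positive, and $\rho_1^k=\nm{v_k}\nm{y_v^{k-1}}$ otherwise. Likewise $\rho_2^k=\dual{s_{k-1},y^{k-1}}$ if this number is positive, and otherwise $\rho_2^k$ equals
\begin{equation}\label{rhobar}
\bar\rho^k:=\D_{\bar\alpha^{k-1}}(x^k,s_{k-1})-\dual{\nabla\Phi_k(x^{k-1}),s_{k-1}}.
\end{equation}
The scalings $\alpha_i^k$ and $\bar\alpha_i^k$ are the projections onto $[\alpha_{\min},\alpha_{\max}]$ of
\[
\frac{\dual{s_{k-1},y_i^{k-1}}}{\nm{s_{k-1}}^2}\quad\text{and}\quad\frac{\dual{s_{k-1},y_i^{k-1}}}{\rho_2^k}
\]
if $\dual{s_{k-1},y_i^{k-1}}\ge0$, and of $\nm{y_i^{k-1}}/\nm{s_{k-1}}$ and $\nm{y_i^{k-1}}/\nm{y^{k-1}}$ otherwise. The direction $d_k=\mu_kv_k+\nu_ks_{k-1}$ and the multiplier $\bar\lambda^k$ come from
\begin{equation}\label{sub}
\min_{\mu,\nu\in\R}\ \D_{\bar\alpha^k}(x^k,\mu v_k+\nu s_{k-1})+\tfrac12\nm{(\mu,\nu)}_{H^k}^2 .
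\end{equation}
The stepsize satisfies the Wolfe conditions, with $0<\sigma_1\le\sigma_2<1$:
\begin{align}
(F_i(x^k+t_kd_k)-F_i(x^k))/\bar\alpha_i^k&\le\sigma_1t_k\D_{\bar\alpha^k}(x^k,d_k),\quad i\in[m],\label{w1}\\
\D_{\bar\alpha^k}(x^k+t_kd_k,d_k)&\ge\sigma_2\D_{\bar\alpha^k}(x^k,d_k).\label{w2}
\end{align}
\emph{Exact line search} takes the smallest $t_k>0$ at which the left side of \eqref{w2} is zero. Such a step also satisfies the strong form of \eqref{w2}, for every $\sigma_2$.

\begin{algo}[SMBBMO with thresholds $\varepsilon_k$]\label{alg}
Choose $x^0$, a nearby point $x^{-1}\neq x^0$, constants $0<c_1\le c_2$, and $\varepsilon_1,\varepsilon_2,\ldots\in[0,c_2]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $\alpha^k$ and $v_k$. Stop if $v_k=0$.
\item If $k=0$, set $d_0=v_0$ and $\bar\alpha^0=\alpha^0$, and let $\bar\lambda^0$ be a multiplier of \eqref{vk}.
\item If $k\ge1$, put $D_k=\operatorname{diag}(\nm{v_k},\nm{s_{k-1}})$ and $\hat H=D_k^{-1}H^kD_k^{-1}$. Form the lower triangular matrix $R$ with entries
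\[
l_{11}=\begin{cases}\sqrt{\hat H_{11}},&\hat H_{11}>c_1^2,\\ \sqrt{c_2},&\text{otherwise},\end{cases}\quad
l_{21}=\frac{\hat H_{21}}{l_{11}},\quad
l_{22}=\begin{cases}\sqrt{\hat H_{22}-l_{21}^2},&\hat H_{22}-l_{21}^2>\varepsilon_k,\\ \sqrt{c_2},&\text{otherwise}.\end{cases}
\]
Replace $H^k$ by $D_kRR^TD_k$, and obtain $d_k$ and $\bar\lambda^k$ from \eqref{sub}.
\item Choose $t_k$ satisfying \eqref{w1} and \eqref{w2}, and set $x^{k+1}=x^k+t_kd_k$.
\end{enumerate}
\end{algo}

The method of \cite{CTY2024} is the case $\varepsilon_k\equiv c_1$. We vary only the second test because only it can change the second column of $H^k$, which encodes the secant equation.

\section{Hard problems for secant models}\label{s3}
In this section $n=m=2$. We put $i_k=1$ for even $k$ and $i_k=2$ for odd $k$.

\subsection{Selection of the path}
\begin{definition}\label{d:secant}
A \emph{secant method} uses exact line search along the solution $d_k$ of
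\begin{equation}\label{full}
\min_{d\in\R^2}\ \D_{\bar\alpha^k}(x^k,d)+\tfrac12\nm{d}_{B_k}^2,
\end{equation}
whose multiplier is denoted by $\bar\lambda^k$. The symmetric positive definite matrices $B_k$ and the scalings $\bar\alpha^k\in\R^2_{++}$ are arbitrary, subject to the following.
\begin{itemize}
\item[(S1)] $B_0=I$ and $\bar\alpha_1^0=\bar\alpha_2^0$.
\item[(S2)] For $k\ge1$, $B_ks_{k-1}=y^{k-1}$ whenever $\dual{s_{k-1},y^{k-1}}>0$.
\item[(S3)] For $k\ge1$, $\bar\alpha_i^k\ge\bar\alpha_j^k$ whenever $\dual{s_{k-1},y_i^{k-1}}>\dual{s_{k-1},y_j^{k-1}}>0$.
\end{itemize}
\end{definition}

\begin{remark}\label{r:class}
Unit scalings and both scalings of Section \ref{s2} satisfy (S3). If $F_1-F_2$ is affine on an open set containing $x^0$ and $x^{-1}$, then $y_1^{-1}=y_2^{-1}$, so the first step of Algorithm \ref{alg} satisfies (S1).

After an exact line search ending at a noncritical point, some objective has zero slope along $s_{k-1}$ and negative slope along $v_k$. So $V=(v_k,s_{k-1})$ is invertible, and \eqref{sub} is \eqref{full} with $B_k=V^{-T}H^kV^{-1}$. Thus (S2) holds for the matrix \eqref{H} with \emph{any} $\rho_1^k$ that makes it positive definite. It also holds for BFGS, DFP and limited memory updates of a single matrix with the pairs $(s_k,y^k)$.
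\end{remark}

\begin{definition}
Let $F_1,F_2$ be convex. A sequence $\{x^k\}_{k\ge0}$ is an \emph{alternating path} if the following hold for all $k\ge0$, with $i=i_k$ and $j=i_{k+1}$.
\begin{itemize}
\item[(P1)] $x^{k+1}$ is the only minimizer of $F_j$ on $x^k+\R s_k$, and
\[
\dual{\nabla F_j(x^k),s_k}<\dual{\nabla F_i(x^k),s_k}<\dual{\nabla F_i(x^{k+1}),s_k}<\dual{\nabla F_j(x^{k+1}),s_k}=0 .
\]
\item[(P2)] $\dual{y_i^k,s_{k+1}}=0$.
\item[(P3)] $F_l(x^{k+1})-F_l(x^k)<\frac12\dual{\nabla F_i(x^k),s_k}$ for $l=1,2$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:path}
Let $\{x^k\}$ be an alternating path in which $s_0$ is a positive multiple of $-\nabla F_1(x^0)$. A method started at $x^0$ follows this path for as long as its iterations satisfy Definition \ref{d:secant}. At each such iteration $\bar\lambda^k=e_{i_k}$, the Wolfe conditions hold for every $\sigma_1\le1/2$, and
\begin{equation}\label{order}
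\dual{s_k,y^k_{i_{k+1}}}>\dual{s_k,y^k_{i_k}}>0 .
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{order} follows from (P1). We prove the rest by induction. Let $i=i_k$ and $j=i_{k+1}$. By (S1), or by (S3) and \eqref{order}, we have $\bar\alpha_i^k\ge\bar\alpha_j^k$.

We claim that $d:=-B_k^{-1}\nabla F_i(x^k)/\bar\alpha_i^k$ is a positive multiple of $s_k$. For $k=0$ this is assumed. For $k\ge1$ we have $y^{k-1}=y_j^{k-1}/\bar\alpha_j^{k-1}$, so $\dual{s_{k-1},y^{k-1}}>0$. Then (S2) and (P1) give
\[
\dual{y^{k-1},d}=-\dual{s_{k-1},\nabla F_i(x^k)}/\bar\alpha_i^k=0 .
\]
By (P2), $s_k$ is also orthogonal to the nonzero vector $y^{k-1}$. So $d$ and $s_k$ are parallel. Both are descent directions for $F_i$, which proves the claim.

By (P1),
\[
\frac{\dual{\nabla F_j(x^k),d}}{\bar\alpha_j^k}<\frac{\dual{\nabla F_i(x^k),d}}{\bar\alpha_j^k}\le\frac{\dual{\nabla F_i(x^k),d}}{\bar\alpha_i^k}.
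\]
Hence only $F_i$ is active at $d$, and $d$ solves \eqref{full} with the unique multiplier $e_i$. By convexity and (P1), both slopes are negative on $[x^k,x^{k+1})$, so exact line search returns $x^{k+1}$. Finally, (P3) and $\bar\alpha_l^k\le\bar\alpha_i^k$ give \eqref{w1}.
\end{proof}

The requirement on $s_0$ can be met by a change of variables.

\begin{lemma}\label{l:change}
Let $\{x^k\}$ be an alternating path for $F$ in which $s_0$ is a positive multiple of $-P\nabla F_1(x^0)$, with $P$ symmetric positive definite. Let $T=P^{1/2}$, $M>0$ and $\tilde F(x)=MF(Tx)$. Then $\{T^{-1}x^k\}$ satisfies the hypotheses of Lemma \ref{l:path} for $\tilde F$. Moreover,
\[
\tilde u_0(x)=Mu_0(Tx),\qquad \tilde\omega(x)\ge M\omega(Tx)/\nm{T^{-1}} .
\]
\end{lemma}
\begin{proof}
Steps are multiplied by $T^{-1}$ and gradients by $MT$. So every quantity in (P1)--(P3) is multiplied by $M$, and $T^{-1}s_0$ is a positive multiple of $-T\nabla F_1(x^0)$. The last two relations follow from the definitions.
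\end{proof}

Both constructions use a smoothed maximum. Fix a convex $C^\infty$ function $\varphi$ with $\varphi(t)=\max\{t,0\}$ for $|t|\ge0.03$. Then $0\le\varphi'\le1$ and $\varphi(t)\ge\max\{t,0\}$ everywhere. For smooth convex $f,q$ and $h>0$, the function $f+h^2\varphi((q-f)/h^2)$ is at least $\max\{f,q\}$. It is convex, because its Hessian is
\begin{equation}\label{hess}
(1-\varphi')\nabla^2f+\varphi'\nabla^2q+h^{-2}\varphi''\,\nabla(q-f)\nabla(q-f)^T .
\end{equation}
In each construction $\delta>0$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ are absolute.

\subsection{Selection of objectives with a noncritical limit}
\begin{theorem}\label{t:smooth}
There exist convex $C^\infty$ functions $F_1,F_2$ on $\R^2$ that satisfy Assumptions \ref{a1} and \ref{a2} and an error bound, a nonempty open set $U$ on which $F_1-F_2$ is affine, and a noncritical point $x^\infty$, with the following property. From each $x^0\in U$, all secant methods generate the same sequence, and it converges to $x^\infty$. All steps satisfy the Wolfe conditions for every $\sigma_1\le1/2$.
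\end{theorem}
\begin{proof}
\emph{Step 1: the objectives.} For $k\ge0$ let
\[
w_k=-\frac1{k+4},\quad \ell_k=w_{k+1}-w_k,\quad a_k=\delta2^{-k},\quad p_k=(1,a_k).
\]
Note that $\frac23\ell_k\le\ell_{k+1}\le\ell_k$. Put $z^0=(w_0,0)$ and $z^{k+1}=z^k+\ell_kp_k$. Define the intervals
\[
I_k=[w_k-\tfrac25\ell_{k-1},\ w_{k+1}+\tfrac25\ell_{k+1}],\qquad k\ge-1,
\]
where the left endpoints of $I_{-1}$ and $I_0$ are taken to be $-\infty$. The gap between $I_k$ and $I_{k+2}$ has length $\ell_{k+1}/5$.

Suppose that $0<b_{k+2}\le b_k=O(\delta2^{-k})$ for $k\ge-1$, and let $i\in\{1,2\}$. Then there is a convex $C^\infty$ function on $\R$ that vanishes at $w_0$, has derivative $-b_k$ on each $I_k$ with $i_k=i$, and is constant on $[0,\infty)$. Indeed, fill the gaps in the derivative with rescaled copies of one smooth monotone step. On the $k$th gap the $r$th derivative of the filling is at most a constant times $2^{-k}\ell_{k+1}^{-r}$. This tends to zero for each $r$, which gives smoothness at $0$.

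Let $\gamma_i$ be this function for $b_{-1}=a_1$ and $b_k=a_{k+1}$, $k\ge0$. Put $E_{-1}=1$ and
\[
E_k=\exp\big(z^k_2+\gamma_{i_k}(w_k)\big)=1+O(\delta),\qquad k\ge0.
\]
Let $\phi_i$ be the function for $b_k=3a_{k+1}E_k$, $k\ge-1$. Take a convex increasing $C^\infty$ function $\psi$ that equals $\exp$ on $(-\infty,1]$ and is affine on $[2,\infty)$. With $\bar x=(0,-2)$, define
\[
G_i(x)=\psi(x_2+\gamma_i(x_1))+\phi_i(x_1),\quad q(x)=\tfrac14+\tfrac1{10}\nm{x-\bar x}^2,\quad F_i=q+\varphi(G_i-q).
\]

Each $G_i$ is convex, with bounded gradient and Hessian. So $F_i$ is convex and $C^\infty$, and it equals $q$ outside a compact set. This gives both assumptions. Since $G_i(\bar x)=e^{-2}+O(\delta)$, we also have $F_i=q$ near $\bar x$. As $F_i\ge q$, every convex combination of $F_1,F_2$ has the unique minimizer $\bar x$. Hence $\omega>0$ off $\bar x$, and $u_0=\min_iF_i-\frac14$. The ratio $u_0/\omega^2$ is continuous off $\bar x$ and constant near $\bar x$ and near infinity. So an error bound holds.

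On the box $[-\frac12,\frac12]\times[-\frac1{10},\frac1{10}]$ we have $G_i>0.9$ and $q<0.72$, so $F_i=G_i$. All points below lie in its interior. Since $\gamma_1=\gamma_2$ on $I_{-1}$, the difference $F_1-F_2$ is affine near $z^0$. At $z^\infty=\lim z^k$, both gradients are positive multiples of $(0,1)$, so $z^\infty$ is noncritical.

\emph{Step 2: a family of paths.} For $k\ge0$ and $x_1\in I_k$,
\begin{equation}\label{grad}
\nabla F_{i_k}(x)=\mathcal E_k(x)(-a_{k+1},1)-(3a_{k+1}E_k,0),\qquad
\mathcal E_k(x):=E_k\exp\dual{(-a_{k+1},1),x-z^k}.
\end{equation}
Suppose that, from some index on,
\begin{equation}\label{family}
x^k=z^k+\xi_kp_{k+1},\qquad \xi_{k+1}=\tfrac23\xi_k,\qquad|\xi_k|\le\ell_k/10 .
\end{equation}
The last inequality passes from $k$ to $k+1$ automatically. Direct calculation gives $s_k=(\ell_k-\xi_k/3)p_k$. We check (P1)--(P3) at these indices, using slopes along $p_k$. Let $i=i_k$ and $j=i_{k+1}$.
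\begin{itemize}
\item On the whole step $x_1\in I_k$, and the slope of $F_i$ is $a_{k+1}(\mathcal E_k-3E_k)=-(1+O(\delta))a_k$. It is strictly increasing. Also $y_i^k$ is a positive multiple of $(-a_{k+1},1)$, which is orthogonal to $p_{k+1}$.
\item While $x_1\in I_{k-1}$, the slope of $F_j$ is $-3a_kE_{k-1}$ if $k\ge1$, and $a_1\mathcal E_0-3a_0$ if $k=0$. Both are below $-2a_k$. This part of the step has horizontal length at least $0.3\ell_k$.
\item When $x_1\in I_{k+1}$, the slope of $F_j$ is $3a_{k+2}(\mathcal E_{k+1}-E_{k+1})$. It has positive derivative along $p_k$, and it vanishes exactly on the line $z^{k+1}+\R p_{k+2}$, which contains $x^{k+1}$.
\end{itemize}
These facts give (P1), (P2), and (P3) for $F_i$. The decrease of $F_j$ is at least $0.6a_k\ell_k$, whereas $\frac12|\dual{\nabla F_i(x^k),s_k}|\le(\frac{31}{60}+O(\delta))a_k\ell_k$. So (P3) holds for $F_j$ too. In particular, $\{z^k\}$ is an alternating path.

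\emph{Step 3: an open set of starting points.} We have $\nabla F_1(z^0)=(-2a_0,1)$. With $p_{-1}=(1,2a_0)$, the positive definite matrix
\[
P=a_0^{-1}p_0p_0^T+p_{-1}p_{-1}^T
\]
satisfies $P\nabla F_1(z^0)=-p_0$. For $x^0$ near $z^0$, let $x^1$ minimize $F_2$ on the line $x^0+\R P\nabla F_1(x^0)$. The second derivative of $F_2$ at $z^1$ along $p_0$ is positive. By the implicit function theorem and convexity, $x^1$ is unique and tends to $z^1$ as $x^0\to z^0$.

Let $x^2=z^2+\xi_2p_3$ be the intersection of $x^1+\R p_1$ with $z^2+\R p_3$. Then $\xi_2\to0$ as $x^0\to z^0$. Define the later points by \eqref{family}. Step 2 gives (P1)--(P3) for $k\ge2$. For $k=0,1$, the equalities hold by construction and by \eqref{grad}. The strict inequalities and the positive second derivatives persist by continuity.

Thus every $x^0$ near $z^0$ starts an alternating path converging to $z^\infty$. Lemma \ref{l:change} with $M=1$ and Lemma \ref{l:path} complete the proof.
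\end{proof}

\begin{remark}\label{r:rules}
The theorem covers the Yuan--Stoer and Dai--Kou rules
\begin{equation}\label{rules}
\rho_1^k=2\dual{v_k,y^{k-1}}^2/\rho_2^k,\qquad \rho_1^k=\tau\nm{y^{k-1}}^2\nm{v_k}^2/\rho_2^k\quad(\tau>1).
\end{equation}
Along the path, the second rule clearly gives a positive definite $H^k$. The first does so if $\dual{v_k,y^{k-1}}\ne0$.

Suppose this product were zero. By (P2), $v_k$ would be a positive multiple of $s_k$. By (P1) and \eqref{order}, only $F_{i_k}$ would be active in \eqref{vk}, so $v_k$ would be parallel to its gradient. In the original variables this means $\dual{\nabla F_{i_k}(x^k),P(-a_k,1)}=0$. But under \eqref{family} the left side equals
\[
E_k\big[(a_0-a_{k-1})(a_0-a_k)/a_0+(2a_0-a_{k-1})(2a_0-a_k)\big]>0 .
\]
This settles $k\ge2$. The case $k=1$ follows by continuity after shrinking $U$.
\end{remark}

\subsection{Selection of objectives with a spiral path}\label{s:spiral}
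The curvature seen by the model in Theorem \ref{t:smooth} decays geometrically. To pass larger thresholds, we wind an alternating path around a paraboloid. Let $\{\theta_k\}_{k\ge-1}$ be any positive sequence with
\begin{equation}\label{theta}
\theta_{-1}=\theta_0=\delta,\qquad 0\le1/\theta_{k+1}-1/\theta_k\le\delta .
\end{equation}
The notation of the preceding proof is no longer in force. Put $\psi_0=0$ and $r_0=1$, and for $k\ge-1$ define
\begin{gather*}
\psi_{k+1}=\psi_k+\theta_k,\qquad r_{k+1}=r_k(\cos\theta_k-\tfrac12\theta_k\sin\theta_k),\qquad h_k=r_k\theta_k,\\
n_k=(\cos\psi_k,\sin\psi_k),\quad p_k=(-\sin\psi_k,\cos\psi_k),\quad g_k=r_kn_k,\quad z^k=g_k-\tfrac12h_kp_k .
\end{gather*}
Then $\dual{n_l,p_k}=\sin(\psi_l-\psi_k)$. Since $\theta_{k+1}\ge(1-\delta\theta_k)\theta_k$, we have
\begin{equation}\label{rh}
r_k-r_{k+1}=(1+O(\delta))h_k\theta_k,\qquad (1-O(\delta)\theta_k)h_k\le h_{k+1}\le h_k .
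\end{equation}
Either $\theta_k\to0$ or $r_k\to0$, so $h_k\to0$. Both $z^k$ and $z^{k+1}$ have inner product $r_{k+1}$ with $n_{k+1}$. Therefore $z^{k+1}-z^k=\ell_kp_{k+1}$, where
\[
\ell_k=r_k\sin\theta_k+\tfrac12h_k\cos\theta_k-\tfrac12h_{k+1}=(1+O(\delta))h_k .
\]
It follows that
\begin{equation}\label{near}
\nm{z^k-g_k}=\tfrac12h_k,\qquad\nm{z^{k+1}-g_k}=(\tfrac12+O(\delta))h_k .
\end{equation}

\begin{lemma}\label{l:discs}
The discs $\mathcal B_k=\{x:\nm{x-g_k}\le0.9h_k\}$ satisfy $\mathcal B_k\cap\mathcal B_l=\emptyset$ for $l\ge k+2$.
\end{lemma}
\begin{proof}
It suffices to show $\nm{g_k-g_l}>1.8h_k$. If $\psi_l-\psi_k\le4$, the angle between $n_k$ and $n_l$ is at least $\theta_k+\theta_{k+1}$. Hence $\nm{g_k-g_l}\ge r_k\sin(\theta_k+\theta_{k+1})=(2-O(\delta))h_k$.

Otherwise let $l'\le l$ be the first index with $\psi_{l'}-\psi_k>4$. By \eqref{rh}, $h_j\ge(1-O(\delta))h_k$ for $k\le j<l'$. Thus
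\[
\nm{g_k-g_l}\ge r_k-r_{l'}\ge(1-O(\delta))h_k\sum_{j=k}^{l'-1}\theta_j\ge(4-O(\delta))h_k.\qedhere
\]
\end{proof}

We now flatten $f(x)=\frac12\nm{x}^2$ in these discs, using the even discs for $F_1$ and the odd discs for $F_2$. Let $\beta\in(0,\delta]$, and put
\[
Q_k=\delta n_{k+1}n_{k+1}^T+\beta n_{k+2}n_{k+2}^T\quad(k\ge0),\qquad Q_{-1}=Q_0 .
\]
Define
\begin{gather}
q_k(x)=f(x)-\tfrac12\nm{x-g_k}^2+\tfrac12\nm{x-z^k}_{Q_k}^2+0.36h_k^2,\notag\\
F_i=f+\sum_{k\ge-1,\ i_k=i}h_k^2\,\varphi\big((q_k-f)/h_k^2\big).\label{Fspiral}
\end{gather}
Note that $\nabla q_k(x)=g_k+Q_k(x-z^k)$.

\begin{lemma}\label{l:spiral}
The functions \eqref{Fspiral} have the following properties.
\begin{itemize}
\item[(i)] They are strictly convex, and their gradients are Lipschitz with constant $L_0:=1+\max\varphi''$.
\item[(ii)] $F_{i_k}\ge q_k$ on $\R^2$, with equality when $\nm{x-g_k}\le0.8h_k$. Also, $F_1-F_2$ is affine near $z^0$.
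\item[(iii)] $\frac12\nm{x}^2\le u_0(x)=\min_iF_i(x)\le\nm{x}^2$ and $\omega(x)\ge\frac12\nm{x}$ for all $x$.
\item[(iv)] $\{z^k\}_{k\ge0}$ is an alternating path.
\end{itemize}
\end{lemma}
\begin{proof}
With $\varrho=\nm{x-g_k}/h_k$, we have
\[
0.36-\tfrac12\varrho^2\le(q_k(x)-f(x))/h_k^2\le0.36-\tfrac12\varrho^2+\delta(\varrho+\tfrac12)^2 .
\]
The middle term is at least $0.04$ for $\varrho\le0.8$ and at most $-0.04$ for $\varrho\ge0.9$. So the $k$th summand in \eqref{Fspiral} is supported in $\mathcal B_k$, and the supports within each sum are disjoint by Lemma \ref{l:discs}. Together with \eqref{near} and $Q_{-1}=Q_0$, this proves (ii).

On $\mathcal B_k$ we have $\nm{\nabla(q_k-f)}\le h_k$. So the $k$th summand is at most $h_k^2$, and its gradient has norm at most $h_k$. Hence the series and its gradient converge uniformly. By \eqref{hess}, $f$ plus any partial sum is convex with $L_0$-Lipschitz gradient, and so is $F_i$. Off the set $\{\nm{x}=\lim r_k\}$ the sum is locally finite, and \eqref{hess} is positive definite. A line meets that set in at most two points, so $F_i$ is strictly convex. This proves (i).

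On $\mathcal B_k$ we also have $h_k\le2\delta\nm{x}$. Thus $f\le F_i\le2f$ and $\nm{\nabla F_i(x)-x}\le\frac12\nm{x}$ everywhere. Both objectives attain their minimum $0$ at the origin, and (iii) follows.

For (iv), let $i=i_k$ and $j=i_{k+1}$, and take slopes along $p_{k+1}$. We use (ii) and \eqref{near}.
\begin{itemize}
\item On the whole step $F_i=q_k$. Its slope starts at $-r_k\sin\theta_k=-(1+O(\delta))h_k$ and increases by $\beta\ell_k\sin^2\theta_{k+1}=O(\delta)h_k$. Moreover,
\begin{equation}\label{yspiral}
\nabla F_i(z^{k+1})-\nabla F_i(z^k)=\beta\ell_k\sin\theta_{k+1}\,n_{k+2},
\end{equation}
which is orthogonal to the next step.
\item At $z^k+tp_{k+1}$ with $0\le t\le0.28h_k$, we have $F_j=q_{k-1}$. Its slope there is
\[
-r_{k-1}\sin(\theta_{k-1}+\theta_k)+O(\delta)h_k=-(2+O(\delta))h_k .
\]
\item $\nabla F_j(z^{k+1})=g_{k+1}$ is orthogonal to $p_{k+1}$.
\end{itemize}
With strict convexity, these facts give (P1), (P2), and (P3) for $F_i$. The decrease of $F_j$ is at least $(0.56-O(\delta))h_k^2$, while (P3) asks for $(0.5+O(\delta))h_k^2$.
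\end{proof}

\section{Convergence analysis}\label{s4}
For the upper bounds, $n$ and $m$ are arbitrary. We assume that the method does not stop, since it stops only at a critical point. Define
\[
\chi_k:=\frac{\omega_k\nm{d_k}}{|\D_{\bar\alpha^k}(x^k,d_k)|},\qquad
\zeta_k:=\frac{\min_i\{F_i(x^k)-F_i(x^{k+1})\}}{\omega_k^2},\qquad Z_k:=\sum_{l=0}^{k-1}\zeta_l,
\]
and put $\Lambda=L/\alpha_{\min}$ and $A=\alpha_{\max}^2/\alpha_{\min}$. The next two lemmas hold for any positive definite matrices in \eqref{sub} and any Wolfe stepsizes.

\begin{lemma}\label{l:basic}
Suppose that Assumption \ref{a2} holds. Then $\chi_0\le\alpha_{\max}$, and for all $k\ge0$ we have $\chi_k\ge\alpha_{\min}$ and
\begin{gather}
\max\Big\{\dual{s_k,y^k},\ (1-\sigma_2)\frac{\omega_k\nm{s_k}}{\chi_k}\Big\}\le\bar\rho^{k+1}\le\Lambda\nm{s_k}^2,\label{b1}\\
\zeta_k\ge\frac{\sigma_1\alpha_{\min}\nm{s_k}}{\omega_k\chi_k}\ge\frac{\sigma_1(1-\sigma_2)\alpha_{\min}}{\Lambda\chi_k^2}.\label{b2}
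\end{gather}
If $k\ge1$ and the matrix in \eqref{sub} is $D_kRR^TD_k$, with $R=(l_{ab})$ lower triangular and $l_{11},l_{22}>0$, then
\begin{equation}\label{b3}
\chi_k\le A\Big(1+\frac{l_{11}+|l_{21}|}{l_{22}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\chi_0=\omega_0/\nm{v_0}\le\alpha_{\max}$ by \eqref{vprop}. Averaging the slopes with the weights that define $\omega_k$ gives $\max_i\dual{\nabla F_i(x^k),d_k}\ge-\omega_k\nm{d_k}$. So $\chi_k\ge\alpha_{\min}$.

The bound $\dual{s_k,y^k}\le\bar\rho^{k+1}$ follows from \eqref{rhobar}, because an average is at most a maximum. By complementary slackness,
\[
\bar\rho^{k+1}=\D_{\bar\alpha^k}(x^{k+1},s_k)-\D_{\bar\alpha^k}(x^k,s_k).
\]
Since $|\D_{\bar\alpha^k}(x^k,s_k)|=\omega_k\nm{s_k}/\chi_k$, condition \eqref{w2} and Assumption \ref{a2} give the rest of \eqref{b1}. Then \eqref{b2} follows from \eqref{w1} and \eqref{b1}.

For \eqref{b3}, put $a=\mu_k\nm{v_k}$ and $b=\nu_k\nm{s_{k-1}}$. Optimality in \eqref{sub} along the ray through the solution gives
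\[
S^2:=|\D_{\bar\alpha^k}(x^k,d_k)|=(l_{11}a+l_{21}b)^2+l_{22}^2b^2,
\]
and the optimal value is $-S^2/2$. By \eqref{vprop}, $\D_{\bar\alpha^k}(x^k,v_k)\le-\omega_k\nm{v_k}/A$. Restricting \eqref{sub} to $\nu=0$ and $\mu\ge0$ therefore yields $S\ge\omega_k/(Al_{11})$. Also $|b|\le S/l_{22}$ and $|a|\le(S+|l_{21}b|)/l_{11}$. Hence
\[
\nm{d_k}\le|a|+|b|\le\frac S{l_{11}}\Big(1+\frac{l_{11}+|l_{21}|}{l_{22}}\Big)\le\frac{AS^2}{\omega_k}\Big(1+\frac{l_{11}+|l_{21}|}{l_{22}}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:rates}
Suppose that Assumption \ref{a1} holds, and let $k\ge1$.
\begin{itemize}
\item[(i)] $\min_{l<k}\omega_l^2\le u_0(x^0)/Z_k$.
\item[(ii)] If all $F_i$ are convex, then $u_0(x^k)\le R_0^2/Z_k$, where $R_0$ is the diameter of the initial level set.
\item[(iii)] Under the error bound, $u_0(x^k)\le\exp(-Z_k/\kappa)\,u_0(x^0)$.
\end{itemize}
\end{lemma}
\begin{proof}
The supremum defining $u_0(x^l)$ may be restricted to the initial level set, so it is finite. By the definition of $\zeta_l$,
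\[
u_0(x^{l+1})\le u_0(x^l)-\zeta_l\omega_l^2 .
\]
This gives (i) and (iii). In the convex case $u_0(x^l)\le R_0\omega_l$. So $1/u_0(x^{l+1})-1/u_0(x^l)\ge\zeta_l/R_0^2$, and summation gives (ii).
\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{t:upper}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. There is $c>0$, depending only on $L$, $c_1$, $c_2$, $\sigma_1$, $\sigma_2$, $\alpha_{\min}$ and $\alpha_{\max}$, such that Algorithm \ref{alg} satisfies $Z_k\ge c\sum_{l=1}^{k-1}\varepsilon_l$. In particular, if $\sum_k\varepsilon_k=\infty$, some accumulation point is Pareto critical. Under the error bound,
\begin{equation}\label{up}
u_0(x^k)\le\exp\Big(-\frac c\kappa\sum_{l=1}^{k-1}\varepsilon_l\Big)u_0(x^0).
\end{equation}
\end{theorem}
\begin{proof}
The gradient of $\Phi_k$ is $\Lambda$-Lipschitz. Together with \eqref{b1}, this bounds every entry of $\hat H$ by $\Lambda$ in absolute value. Hence
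\[
\min\{c_1,\sqrt{c_2}\}\le l_{11}\le\max\{\sqrt\Lambda,\sqrt{c_2}\},\qquad|l_{21}|\le\Lambda/l_{11},\qquad l_{22}^2\ge\varepsilon_k .
\]
By \eqref{b3} and $\varepsilon_k\le c_2$, the product $\varepsilon_k\chi_k^2$ is bounded in terms of the listed parameters. So $\zeta_k\ge c\varepsilon_k$ for $k\ge1$ by \eqref{b2}. The other claims follow from Lemma \ref{l:rates}, compactness and the continuity of $\omega$.
\end{proof}

The spiral provides a matching lower bound.

\begin{theorem}\label{t:lower}
There is an absolute constant $C$ with the following property. Let $\sigma_1\le1/2$, let $\{\varepsilon_k\}\subset[0,c_2]$ be nonincreasing, and let $L\ge C\alpha_{\max}\max\{\varepsilon_1,c_1^2\}$. Then there exist strictly convex $F_1,F_2$ on $\R^2$ and a point $x^0$ such that:
\begin{itemize}
\item[(i)] Assumptions \ref{a1} and \ref{a2} hold, and the error bound holds with $\kappa=C/L$.
\item[(ii)] For every $x^{-1}$ sufficiently close to $x^0$, Algorithm \ref{alg} with exact line search satisfies the Wolfe conditions, never overwrites a pivot, and gives
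\begin{equation}\label{low}
u_0(x^k)\ge\frac1C\exp\Big(-\frac{C\alpha_{\max}}L\sum_{l=1}^{k-1}\varepsilon_l\Big)u_0(x^0),\qquad k\ge1 .
\end{equation}
\item[(iii)] If $\sum_k\varepsilon_k<\infty$, the accumulation points of this run form an ellipse, and none of them is Pareto critical.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the problem.} Let $F$ be given by \eqref{Fspiral}, for a sequence \eqref{theta} to be chosen in Step 3. The matrix $P=p_1p_1^T/\sin\delta+p_0p_0^T$ is positive definite and satisfies $P\nabla F_1(z^0)=Pn_0=-p_1$. Put
\[
T=P^{1/2},\qquad\beta=\frac{\delta}{16\nm{T}^2\nm{T^{-1}}^2},\qquad M=\frac L{L_0\nm{T}^2}.
\]
The matrix $T$ and the number $\beta$ depend only on $\delta$, so they are absolute. The required problem is $\tilde F(x)=MF(Tx)$, and we put $x^k=T^{-1}z^k$ for $k\ge0$. Lemmas \ref{l:change} and \ref{l:spiral} give (i), since $\tilde u_0\le4\nm{T^{-1}}^2\tilde\omega^2/M$.

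\emph{Step 2: the pivots.} By Remark \ref{r:class} and Lemma \ref{l:path}, the algorithm follows $\{x^k\}$ until a pivot is overwritten. Suppose that it has reached $x^{k+1}$ in this way, where $k\ge0$. We estimate the matrix $\hat H$ of iteration $k+1$. Write
\[
i=i_k,\quad j=i_{k+1},\quad v=v_{k+1},\quad\bar v=Tv,\quad b=M/\bar\alpha_i^k\ge M/\alpha_{\max}.
\]
Since $\bar\lambda^k=e_i$, equation \eqref{yspiral} gives $y^k=b\beta\ell_k\sin\theta_{k+1}Tn_{k+2}$. Also $s_k=\ell_kT^{-1}p_{k+1}$. Hence $\rho_2^{k+1}=b\beta\ell_k^2\sin^2\theta_{k+1}$, and
\begin{equation}\label{piv1}
\hat H_{22}\ge\frac{b\beta\sin^2\theta_{k+1}}{\nm{T^{-1}}^2},\qquad
\frac{\hat H_{21}^2}{\hat H_{22}}=\frac{b\beta\dual{n_{k+2},\bar v}^2}{\nm{v}^2}\le\frac{b\delta}{16\nm{T^{-1}}^2}.
\end{equation}

Next we bound $\hat H_{11}$. Put $z=z^{k+1}$. Recall that $F_i\ge q_k$, with equality near $z$. By convexity,
\begin{align*}
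\dual{v,y_v^k}&=b\dual{\bar v,\nabla F_i(z)-\nabla F_i(z-\bar v)}\\
&\ge b\big(F_i(z-\bar v)-F_i(z)+\dual{\nabla F_i(z),\bar v}\big)
\ge\frac b2\nm{\bar v}_{Q_k}^2\ge\frac{b\delta}2\dual{n_{k+1},\bar v}^2 .
\end{align*}
By \eqref{order}, $\alpha_j^{k+1}\ge\alpha_i^{k+1}$. Moreover $\nabla\tilde F_j(x^{k+1})=Mr_{k+1}Tn_{k+1}$ and $\nm{z}\ge r_{k+1}$. So \eqref{vprop} and Lemmas \ref{l:change} and \ref{l:spiral}(iii) give
\[
Mr_{k+1}|\dual{n_{k+1},\bar v}|\ge\alpha_j^{k+1}\nm{v}^2\ge\tilde\omega(x^{k+1})\nm{v}\ge\frac{Mr_{k+1}}{2\nm{T^{-1}}}\nm{v}.
\]
Therefore $\hat H_{11}\ge b\delta/(8\nm{T^{-1}}^2)$. By \eqref{piv1}, $\hat H_{21}^2/\hat H_{11}\le\hat H_{22}/2$. We conclude that there is an absolute constant $c_*>0$, independent of $\{\theta_k\}$, with
\begin{equation}\label{piv2}
\hat H_{11}>\frac{c_*L}{\alpha_{\max}}\,\delta^2,\qquad
\hat H_{22}-\frac{\hat H_{21}^2}{\hat H_{11}}>\frac{c_*L}{\alpha_{\max}}\,\theta_{k+1}^2 .
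\end{equation}

\emph{Step 3: the angles.} Take $C\ge1/(c_*\delta^2)$, and let $\eta_k=(\alpha_{\max}\varepsilon_k/(c_*L))^{1/2}$. This sequence is nonincreasing and at most $\delta$. With $1/0=\infty$, define
\[
\frac1{\theta_k}=\min\Big\{\frac1{\eta_k},\ \frac1{\theta_{k-1}}+\delta\Big\},\qquad k\ge1 .
\]
Then \eqref{theta} holds and $\theta_k\ge\eta_k$. By \eqref{piv2} and the hypothesis on $L$, both pivot tests are passed. By induction no pivot is ever overwritten.

For each $k\ge1$, either $\theta_k=\eta_k$ or $\theta_{k-1}-\theta_k=\delta\theta_{k-1}\theta_k\ge\delta\theta_k^2$. Hence
\[
\sum_{l=0}^{k-1}\theta_l^2\le\delta^2+1+\sum_{l=1}^{k-1}\eta_l^2 .
\]
By \eqref{rh}, $r_k\ge\exp(-2\sum_{l=0}^{k-1}\theta_l^2)$. By Lemma \ref{l:spiral}(iii), $\tilde u_0(x^k)/\tilde u_0(x^0)\ge r_k^2/4$. This proves \eqref{low} for a sufficiently large absolute $C$.

If $\sum_k\varepsilon_k<\infty$, then $\theta_k\to0$ and $r_k\to r_\infty>0$. Also $\sum_k\theta_k=\infty$ by \eqref{theta}. So the accumulation points form the ellipse $\nm{Tx}=r_\infty$, while the only critical point is the origin.
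\end{proof}

Theorems \ref{t:upper} and \ref{t:lower} together give the exact condition.

\begin{corollary}\label{c:iff}
Let $\sigma_1\le1/2$, and let $\{\varepsilon_k\}\subset[0,c_2]$ be nonincreasing. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_k\varepsilon_k=\infty$.
\item[(ii)] On every problem satisfying Assumptions \ref{a1} and \ref{a2}, every infinite run of Algorithm \ref{alg} has a Pareto critical accumulation point.
\item[(iii)] The same holds on all such problems that have $n=m=2$, strictly convex objectives and an error bound.
\end{itemize}
\end{corollary}

For example, $\varepsilon_k=c_1/k$ is sufficient, while $\varepsilon_k=c_1/k^{1+a}$ is not, for any $a>0$.

\subsection{Linear convergence}
For fixed parameters, the exponents in \eqref{up} and \eqref{low} agree up to a factor independent of $k$ and $\{\varepsilon_k\}$. By \eqref{low}, no threshold that decreases to zero preserves the guarantee of linear convergence. For the constant threshold of \cite{CTY2024} we obtain the following.

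\begin{corollary}
Let $\varepsilon_k\equiv c_1$, $\sigma_1\le1/2$ and $L\ge C\alpha_{\max}\max\{c_1,c_1^2\}$. Suppose that, for some $r\in(0,1)$, every run of Algorithm \ref{alg} satisfies $u_0(x^k)=O((1-r)^k)$ on every strictly convex problem with $n=m=2$ that has the properties in Theorem \ref{t:lower}(i). Then $r\le C\alpha_{\max}c_1/L$.
\end{corollary}
\begin{proof}
Take $k$th roots in \eqref{low} and let $k\to\infty$. This gives $1-r\ge\exp(-C\alpha_{\max}c_1/L)\ge1-C\alpha_{\max}c_1/L$.
\end{proof}

These problems are easy for steepest descent. With stepsize $1/L$ it decreases every objective by at least $\omega^2/(2L)$, so it contracts $u_0$ by the absolute factor $1-1/(2C)$.

The slowdown comes from $\dual{s_{k-1},y^{k-1}}$, which can be positive and yet far smaller than the curvature $\bar\rho^k$ detected by the line search. We now show that using $\bar\rho^k$ throughout removes it.

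\begin{theorem}\label{t:repair}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix $\tau>1$ and $\Gamma>0$. In Algorithm \ref{alg}, omit the modified factorization, and use \eqref{H} with $\rho_2^k=\bar\rho^k$. Suppose that each $\rho_1^k$ is positive and satisfies
\begin{equation}\label{rho1}
\tau\dual{v_k,y^{k-1}}^2/\bar\rho^k\le\rho_1^k\le\Gamma\nm{v_k}^2 .
\end{equation}
Then $Z_k\ge ck$, where $c>0$ depends only on $L$, $\tau$, $\Gamma$, $\sigma_1$, $\sigma_2$, $\alpha_{\min}$ and $\alpha_{\max}$. Hence $u_0(x^k)\le R_0^2/(ck)$ for convex objectives, and $u_0(x^k)\le e^{-ck/\kappa}u_0(x^0)$ under the error bound.

If the objectives are convex, both rules in \eqref{rules} satisfy the requirements, provided that a zero value is replaced by $\nm{v_k}^2$. One can take $\Gamma=\max\{1,\tau\Lambda\}$, with $\tau=2$ for the first rule.
\end{theorem}
\begin{proof}
By \eqref{b1} and \eqref{rho1}, $\hat H$ is positive definite, $\hat H_{22}\le\Lambda$, and its Cholesky factor satisfies
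\[
l_{11}^2\le\Gamma,\qquad l_{21}^2\le\hat H_{22}/\tau,\qquad l_{22}^2\ge(1-1/\tau)\hat H_{22}.
\]
So \eqref{b3} gives $\chi_k^2\le K/\hat H_{22}$, with $K$ depending only on the listed parameters. By \eqref{b1} and the first inequality in \eqref{b2},
\[
\chi_k^2\le\frac{K\nm{s_{k-1}}\chi_{k-1}}{(1-\sigma_2)\omega_{k-1}}\le K'\zeta_{k-1}\chi_{k-1}^2,\qquad K':=\frac K{\sigma_1(1-\sigma_2)\alpha_{\min}} .
\]
Multiplying these inequalities gives $\prod_{l<k}(K'\zeta_l)\ge\chi_k^2/\chi_0^2\ge(\alpha_{\min}/\alpha_{\max})^2$. The arithmetic-geometric mean inequality yields $Z_k\ge k\alpha_{\min}^2/(K'\alpha_{\max}^2)$. The rates follow from Lemma \ref{l:rates}.

For convex objectives, $\Phi_k$ is convex with $\Lambda$-Lipschitz gradient. Thus
\[
\nm{y^{k-1}}^2\le\Lambda\dual{s_{k-1},y^{k-1}}\le\Lambda\bar\rho^k,
\]
and \eqref{rho1} follows for both rules from the Cauchy--Schwarz inequality.
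\end{proof}

\begin{remark}
If $m=1$, then $\bar\rho^k=\dual{s_{k-1},y^{k-1}}$. So under Assumptions \ref{a1} and \ref{a2} the unmodified rules converge for one convex objective, and Theorem \ref{t:smooth} has no single-objective counterpart.

The quantity $\bar\rho^k$ is taken from \cite{CTY2024}; see also \cite{LM2023}. He and Liu \cite{HL2026} obtain a lower bound like \eqref{b1} by taking $y$ from the objective with the largest slope at the end of the step. The product argument above follows the pattern of Powell's analysis of BFGS \cite{P1976}, and the decrease of the objectives is also used in \cite{LP2026} to control search directions.
\end{remark}

\section{Conclusions}\label{s5}
The Cholesky safeguard of SMBBMO was designed for nonconvex problems, but it is already needed for two convex objectives, whatever rule is used for $\rho_1$. Under the hypotheses of Corollary \ref{c:iff}, a nonincreasing threshold for the second pivot suffices exactly when it is not summable. Its partial sums determine the worst-case rate under an error bound. For convex problems, taking $\rho_2$ from the line search removes the need for a threshold.

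Two points remain open.
\begin{itemize}
\item The objectives in Theorem \ref{t:lower} have Lipschitz gradients, but we do not claim that they are $C^2$ on the limit set. For smoother objectives, Theorem \ref{t:smooth} shows that the secant equation cannot always be kept, but some summable thresholds may suffice.
\item Both examples use exact stepsizes, which are one admissible choice of Wolfe stepsizes. We make no claim about how a particular inexact line search routine behaves on them.
\end{itemize}

\end{document}
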